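\documentclass[pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Ai}{Ai}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The Onset of Complexity in Ising Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute rigorously, with relative error tending to zero, the mean number of TAP solutions of each fixed index in the zero-field Sherrington-Kirkpatrick model with GOE couplings. The inverse temperature is $1+t$, with $N^{-1/3+\delta}\le t\le O(N^{-1/9})$. The main features of the Bray-Moore solution appear on three different scales. The mean number of solutions stays bounded up to $t\sim N^{-1/6}$. A finite fraction of this mean violates Plefka's inequality up to $t\sim N^{-1/8}$. Saddles of every fixed index make up a finite fraction of it up to $t\sim N^{-1/9}$, with weights given by Tracy-Widom densities. In the part of the range where $t\ll N^{-1/6}$, more than $83\%$ of large samples have no nonzero solution.
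\end{abstract}

\maketitle

The TAP equations \cite{TAP} of the Sherrington-Kirkpatrick (SK) model acquire many solutions below the spin-glass transition. Bray and Moore \cite{BM} (BM) found their mean number to be exponential in the number of spins $N$, with a complexity that starts as $8t^6/81$, where $t=\beta-1$. Aspelmeier, Bray and Moore \cite{ABM} (ABM) later identified the objects being counted. Their picture makes three assertions. The solutions are exponentially numerous. They obey Plefka's inequality $x_p\ge0$ \cite{Plefka,CLPR}. Finally, they are minima and index-one saddles in equal numbers, because the Hessian has a positive band and a single null eigenvalue; saddles of higher index should be exponentially rarer. The null eigenvalue was subsequently derived from the broken supersymmetry \cite{PR}, and the pairs were observed numerically \cite{CGP}.

These assertions refer to fixed $t>0$ and $N\to\infty$. Here we ask how far they can be extended towards the transition. One might expect them to survive down to $t\sim N^{-1/3}$, the width of the thermodynamic critical region. We prove that none of them does. They require, respectively, $t\gg N^{-1/6}$, $t\gg N^{-1/8}$ and $t\gg N^{-1/9}$, and we obtain the three crossover functions exactly. The scales separate because the dominant value of $x_p$ is of order $t^3$ rather than $t^2$.

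Rigorous work on the problem includes an upper bound on the Kac-Rice determinant \cite{FMM}, its evaluation on the exponential scale \cite{BCG}, and results on the same scale for a generalized TAP functional \cite{Boursier}. That accuracy cannot resolve the present regime, in which the logarithm of the mean count is $o(N)$. The combination $tN^{1/6}$ has appeared heuristically as the number of steps of replica symmetry breaking in a finite sample \cite{ABMM}. The Tracy-Widom law has been connected with the TAP Hessian at $T_c$ in Ref.~\cite{CZ}. Our closest precedents are the crossover formulas for spherical models in a field \cite{FLD}, where isotropy reduces the count exactly to a density of the Gaussian Orthogonal Ensemble (GOE) \cite{Fyod,ABC}. For Ising spins that reduction is not available, and much of our work goes into recovering it asymptotically.

The TAP free energy, multiplied by $\beta$, is
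\begin{equation}
F=-\frac\beta2\sum_{i,j}J_{ij}m_im_j-\frac N4\beta^2(1-q)^2+\sum_i\Big[\frac12\ln(1-m_i^2)+m_ih_i-\ln2\Big],
\end{equation}
where $h_i=\tanh^{-1}m_i$ and $q=\av{m^2}$. Angular brackets denote site averages, or normalized traces, and $\E$ is the bond average. As in Refs.~\cite{FMM,BCG}, $J$ is a GOE matrix: the $J_{ij}$, $i\le j$, are independent centered Gaussians of variance $(1+\delta_{ij})/N$. The TAP equations read $h+\beta^2(1-q)m=\beta Jm$. Put $p_i=\beta(1-m_i^2)$, regarded also as a diagonal matrix, and let $w=\av p$ and $e=m/|m|$. The Hessian $\beta A$ and Plefka's parameter are given by
\begin{equation}
A=M-2\beta q\,ee^T,\qquad M=p^{-1}+w-J,\qquad x_p=1-\av{p^2}.
\end{equation}
Let $N_k(I)$ be the number of nonzero solutions of index $k$ with $x_p\in I$, and let $N_s(I)=\sum_kN_k(I)$. We omit $I$ when it is the whole line.

Let $f_k$, $k\ge1$, be the limiting density of $N^{2/3}(\lambda_k-2)$, where $\lambda_k$ is the $k$th largest eigenvalue of $J$ \cite{TW,RRV}, and put $f_0=0$. The sum of these densities is
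\begin{equation}
\rho(s)=\Ai'(s)^2-s\Ai(s)^2+\frac12\Ai(s)\Big(1-\int_s^\infty\Ai\Big).
\label{rho}
\end{equation}

\medskip\noindent\textbf{Theorem.} {\em There is a polynomial $\Sigma(t)=\frac8{81}t^6+O(t^7)$ with the following property. Fix $\delta,C_0>0$, let
\begin{equation}
N^{-1/3+\delta}\le t\le C_0N^{-1/9},
\label{range}
\end{equation}
and put $x_0=\frac89t^3$. For each fixed $k\ge0$, uniformly in intervals $I$,
\begin{equation}
\E N_k(I)=N^{2/3}e^{N\Sigma(t)}\int_I dx\,|x-x_0|\,e^{-Nt^2(x-x_0)^2/6}\,
f_{k+1\{x>x_0\}}\Big(\frac{N^{2/3}x^2}4\Big)+o(\E N_s).
\label{main}
\end{equation}
The same formula holds for $\E N_s(I)$, with $\rho$ in place of $f$.}

\medskip\noindent\textbf{Corollary.} {\em Assume (\ref{range}), and put $s_0=\frac{16}{81}(N^{1/9}t)^6$.

(i) If $N^{1/6}t\to\tau\in[0,\infty)$, then
\begin{equation}
\E N_k\to2e^{8\tau^6/81}\int_0^\infty[f_k(s)+f_{k+1}(s)]\,e^{-2\tau^2s/3}ds,
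\label{window}
\end{equation}
and likewise for $\E N_s$, with $2\rho$ in the square bracket. If $N^{1/6}t\to\infty$, then $\E N_s\sim6\rho(s_0)N^{-1/3}t^{-2}e^{N\Sigma(t)}$.

(ii) The solutions with $x_p<0$ contribute a fraction $\frac12\exp(-\frac{32}{243}Nt^8)+o(1)$ of $\E N_s$.

(iii) For every fixed $k$, $\liminf\E N_k/\E N_s>0$. If $N^{1/6}t\to\infty$, then
\begin{equation}
\frac{\E N_k}{\E N_s}=\frac{f_k(s_0)+f_{k+1}(s_0)}{2\rho(s_0)}+o(1).
\label{index}
\end{equation}

(iv) If $N^{1/6}t\to0$, then $\liminf\mathbb P(N_s=0)\ge\frac{31}{36}-\frac1{6\sqrt3\pi}>0.83$.}
\medskip

We first collect some facts about the GOE. Let $f_{k,N}$ and $\rho_N$ be the analogues of $f_k$ and $\rho$ for a matrix of size $N+1$ with the above variances. It is classical that $\rho_N\to\rho$ locally uniformly, and that $\rho_N(s)\le Ce^{-2c_1s}$ for $s\ge-1$ and some $c_1>0$ \cite{FFG}.

The ordered eigenvalues have a log-concave joint density, so each $f_{k,N}$ is log-concave. Its weak limit has unbounded support on the left, as $f_1$ does. The support is also unbounded on the right: in the stochastic Airy operator \cite{RRV}, a Cameron-Martin shift of the noise on $[0,1]$ lowers the first $k$ eigenvalues as far as we wish. Weak convergence of log-concave densities implies locally uniform convergence inside the limiting support \cite{CS}. Hence $f_k>0$ everywhere for $k\ge1$, and $f_{k,N}\to f_k$ locally uniformly.

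The Corollary now follows from the Theorem. If $N^{1/6}t\to\tau$, then $N^{1/3}x_0\to0$, and we substitute $s=N^{2/3}x^2/4$ in (\ref{main}). If $N^{1/6}t\to\infty$, the Gaussian factor confines the argument of $f$ to $s_0+o(1)$, and the remaining integral is elementary. Passing to subsequences gives (i)--(iii).

For (iv), the origin is a nondegenerate minimum with probability tending to one, because $\beta+\beta^{-1}-2\gg N^{-2/3}$. The gradient of $F$ points outwards near the boundary of the cube, so the Morse sum is one. The nonzero solutions of even and of odd index are then equal in number, and both numbers are even by the symmetry $m\to-m$. Thus $\mathbb P(N_s>0)\le\E N_s/4+o(1)$, which tends to $\int_0^\infty\rho=\frac5{36}+\frac1{6\sqrt3\pi}$.

The rest of the paper proves the Theorem. We write the count as an integral, bound the determinant in it, and evaluate that determinant near the band edge. We then localize the integral and carry it out. Throughout, $C$ and $c$ are positive constants, and $\epsilon>0$ is fixed and sufficiently small in terms of $\delta$. An event is \emph{overwhelming} if its complement has probability $O(N^{-n})$ for every $n$. We write $x_-=\max(-x,0)$.

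For $m\ne0$ the vector $Jm$ is Gaussian with covariance $q(1+ee^T)$. The solutions are therefore almost surely nondegenerate, and the Kac-Rice formula applies \cite{AW}. Define
\begin{equation}
1+u=\frac{\av{h^2}}{\beta^2q},\qquad r=\frac{\av{hm}}{\beta q},\qquad
Z=\frac{e^{Nw^2/2}}{\prod_ip_i},\qquad \zeta=\frac{p^{-1}m-h/\beta}{|m|}.
\end{equation}
The TAP equations prescribe $Je$. Its component along $e$ is $r+w$, and the remainder has squared length $1+u-r^2$. Conditioned on these equations, $A$ is distributed as the symmetric matrix $\hat A$ that has the same block on $e^\perp$ as the unconditioned $M$ and satisfies $\hat Ae=\zeta-2\beta qe$. With $D_k=Z^{-1}\E[\,|\det\hat A|;\ \ind\hat A=k]$ we obtain
\begin{align}
\E N_k&=\frac1{\sqrt2}\int\frac{d^Nh}{(2\pi\beta^2q)^{N/2}}\,e^{-N(1+u)/2+N(r-w)^2/4}\,D_k
\label{KR1}\\
&=c_N\int_0^\infty\frac{dv}v\,\E_g\big[e^{NS}D_k\big],\qquad
S=\tfrac12[\ln(1+u)-u]+\tfrac14(r-w)^2.
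\label{KR2}
\end{align}
In the second line $h=\sqrt v\,g$, the $g_i$ are independent standard Gaussians, and
\[
c_N=2^{-1/2}(N/2e)^{N/2}/\Gamma(N/2)\sim(N/8\pi)^{1/2}.
\]
It is checked by integrating over $v$ at fixed $h$. For $N_k(I)$ we insert the indicator of $x_p\in I$, and for $N_s$ we use $D=\sum_kD_k$.

Our first bound is a finite-$N$ version of the BM variational formula for the determinant.

\medskip\noindent\textbf{Lemma 1.} {\em If $0<p_i\le1.01$ and $0\le\eta\le N^{-2/3}$, then for large $N$}
\[
\big(\E|\det(M-i\eta)|^2\big)^{1/2}\le CN^{1/2}Z\,e^{-N(x_p)_-^3/10}.
\]

\noindent\emph{Proof.} For diagonal $V,V'$, the Grassmann representation gives the duality \cite{BH}
\[
\E\det(V-J)\det(V'-J)=\E\prod_j\Big[\Big(V_j+\frac{i\gamma}{\sqrt N}\Big)\Big(V_j'+\frac{i\gamma'}{\sqrt N}\Big)+\frac\Gamma N\Big].
\]
Here $\gamma,\gamma'$ are standard Gaussians, $\Gamma$ has density $\Gamma e^{-\Gamma}$ on $(0,\infty)$, and the three are independent. Take $V=\overline{V'}=p^{-1}+w-i\eta$, and shift both Gaussian contours by $i\sqrt N(w-\kappa)$, with $\kappa\ge0$. Put $d_j=p_j^{-1}+\kappa$. The $j$th factor then has modulus at most $d_j^2\exp(Y/Nd_j^2)$, where
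\[
Y=\tfrac12(\gamma-\eta\sqrt N)^2+\tfrac12(\gamma'+\eta\sqrt N)^2+\Gamma.
\]
If $\vartheta=\av{d^{-2}}<1$, it follows that
\[
\E|\det(M-i\eta)|^2\le(1-\vartheta)^{-3}e^{N\eta^2/(1-\vartheta)}\,e^{N(w-\kappa)^2}\prod_jd_j^2.
\]
Since $\ln(1+y)\le y-y^2/2+y^3/3$, the last two factors together are at most $Z^2\exp[2N(x_p\kappa^2/2+0.35\kappa^3)]$.

If $x_p>N^{-1/3}$, take $\kappa=0$. Otherwise take $\kappa=0.6(x_p)_-+N^{-1/3}$, for which $\av{p^3}\ge\av{p^2}^{3/2}$ gives $\vartheta\le1-x_p-1.9\kappa$. In both cases $1-\vartheta\ge N^{-1/3}$ and $x_p\kappa^2/2+0.35\kappa^3\le-(x_p)_-^3/10+C/N$. $\square$
\medskip

The matrix $\hat A-M$ has rank at most two and norm at most $C(\|J\|+\sqrt{2+u})$. With $\eta=N^{-2/3}$ we have
\[
|\det\hat A|\le|\det(\hat A-i\eta)|\le(1+\|\hat A-M\|/\eta)^2\,|\det(M-i\eta)|.
\]
If $\av{h^2}\le1/N$, then $|\hat Ae|\le CN\av{h^2}$. So $\hat A$ has an eigenvalue this small, and the first inequality gains a factor $CN\av{h^2}/\eta$. Lemma 1 therefore gives, for every $h\neq0$,
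\begin{equation}
D\le N^C(2+u)\min(1,\av{h^2})\,e^{-N(x_p)_-^3/10}.
\label{crude}
\end{equation}

Near $x_p=0$ we need the determinant to relative accuracy $o(1)$, and resolved by index. The soft direction found by ABM enters through
\begin{equation}
\Lambda=\zeta\cdot e-2\beta q-\zeta\cdot p\zeta+\frac{(\zeta\cdot pe)^2}{e\cdot pe}.
\label{Lambda}
\end{equation}

\noindent\textbf{Lemma 2.} {\em Fix $K_0$. Suppose that $\max_i|p_i-1|\le N^{-1/10}$ and $N|x_p|^3\le K_0\ln N$. Put
\[
s=\tfrac14N^{2/3}x_p^2,\qquad U=c_N^{-1}N^{2/3}e^{Nx_p^3/12},\qquad \mathcal E=N^{-2/3}+N^{-3/10}|\zeta|^2.
\]
Then, uniformly in such $h$,
\begin{equation}
D_k/U=|\Lambda|\,f_{k+1\{\Lambda>0\}}(s)+e^{-c_1s}\,[\,o(1)|\Lambda|+O(\mathcal E)\,].
\label{sharp}
\end{equation}
The same holds for $D$, with $\rho$ in place of $f$.}

\medskip\noindent\emph{Proof.} We deform $p$ to a constant at fixed $x_p$. The method is related to the Green function comparison of Ref.~\cite{LS}, and estimate (\ref{gain}) below is a weak form of the gain known for traceless observables \cite{CES}.

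Put $\eta_j=N^{-2/3-j\epsilon}$ and $G=(M-z)^{-1}$, with $|z|\le\eta_0$ and ${\rm Im}\,z\ge\eta_3/2$. In this proof $\lambda_j$ are the eigenvalues of $M$, and $G_{ab}=a\cdot Gb$. We write $X\prec Y$ if $|X|\le N^{C\epsilon}Y$ with overwhelming probability.

(a) Let $\Pi=(p^{-1}+w-z-\mu)^{-1}$, where $\mu=\av\Pi$ and ${\rm Im}\,\mu>0$. Since $p-1=o(1)$, the associated density is a single band with square-root edges, the lower one within $o(1)$ of zero. Also $\mu=1+o(1)$. The local law \cite{KY,AEKS} states that, for any $\epsilon'>0$ and deterministic unit vectors $a,b$, with overwhelming probability
\[
|(G-\Pi)_{ab}|\le N^{\epsilon'}\Big(\sqrt{\frac{{\rm Im}\,\mu}{N\,{\rm Im}\,z}}+\frac1{N\,{\rm Im}\,z}\Big),\qquad
|\av G-\mu|\le\frac{N^{\epsilon'}}{N\,{\rm Im}\,z}.
\]
Expanding $\mu=\av\Pi$ in $\omega_0=z+\mu-w$ gives $z=x_p\omega_0-(1+o(1))\omega_0^2$. Hence $\|\Pi-p\|\le C(|x_p|+|z|^{1/2})$. With overwhelming probability, therefore,
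\begin{equation}
(G-p)_{ab}\prec N^{-1/3},\qquad
\sum_j\frac{\eta_0^2}{\lambda_j^2+\eta_0^2}\le\eta_0|\tr(G(i\eta_0)-p)|\le N^{\epsilon/4}.
\label{local}
\end{equation}
In particular $\omega=z+\av G-w\prec N^{-1/3}$ and $\tr G\bar G\prec N^{4/3}$.

The definition of $G$ can be rewritten as
\begin{equation}
p^{-1}(G-p)=\omega G+G^2/N+\mathcal Y,\qquad \mathcal Y=JG-\av GG-G^2/N.
\label{loop}
\end{equation}
For deterministic $B$, $\tr B\mathcal Y$ is the Gaussian divergence of a vector field. That field has length at most $C\|B\|(N^{-1}\tr G\bar G)^{1/2}$, and its derivative has Hilbert-Schmidt norm at most $C\|B\|N^{-1}\tr G\bar G$. Meyer's inequality \cite{Nualart} bounds each $L^n$ norm of a divergence, $1<n<\infty$, by a dimension-free constant times the $L^n$ norms of these two quantities. Thus $\tr B\mathcal Y\prec\|B\|N^{1/3}$.

Now let $B$ be real and diagonal with $\av{Bp^2}=0$. Then $\tr BpG=\tr Bp(G-p)\prec\|B\|N^{2/3}$. Multiplying (\ref{loop}) by $Bp$ and taking the trace gives the first of the bounds
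\begin{equation}
\tr B(G-p)\prec\|B\|N^{1/3},\qquad \av{BG^2}\prec\|B\|,\qquad \av{BG\bar G}\prec\|B\|.
\label{gain}
\end{equation}
The other two follow from it at $z=i\eta_2$ and $z=i\eta_3$, by Cauchy's formula and by $G\bar G={\rm Im}\,G/{\rm Im}\,z$.

(b) For $0\le\alpha\le1$ replace $p$ by the multiple of $1+\alpha(p-1)$ with the same $\av{p^2}$, and let $w$, $M$ and $Z$ vary accordingly. A dot denotes $d/d\alpha$. The matrix $B=-\dot p/p$ satisfies $\av{Bp^2}=0$ and $\|B\|\le CN^{-1/10}$. For $z=i\eta$ with $\eta\in\{\eta_2,\eta_3\}$, and for $|\nu|\le1$, define
\[
L=\sum_j\ln(\lambda_j-z)-\ln Z+zNw,\qquad W_\nu=\exp({\rm Re}\,L+i\nu\,{\rm Im}\,L),
\]
using the principal logarithm. Then $|W_\nu|=W_0=|\det(M-z)|/Z$. From (\ref{loop}) and $N\dot w=-\tr Bp$,
\[
\dot L=\tr Bp^{-1}(G-p)+N\dot w\,\omega=\omega\tr B(G-p)+\av{BG^2}+\tr B\mathcal Y.
\]
Gaussian integration by parts gives
\[
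\E[W_\nu\tr B\mathcal Y]=-\E\big[W_\nu\big((1+\nu)\av{BG^2}+(1-\nu)\av{BG\bar G}\big)\big],
\]
with a similar formula for $\bar{\mathcal Y}$. Every term is now controlled by (\ref{gain}). The exceptional events are controlled by Lemma 1 and the Cauchy-Schwarz inequality. For every $n$ we obtain
\begin{equation}
\Big|\frac d{d\alpha}\E W_\nu\Big|\le N^{-1/20}\,\E W_0+O(N^{-n}).
\label{flow}
\end{equation}

(c) At $\alpha=0$ we have $M=E-J$, where $E=(1-x_p)^{1/2}+(1-x_p)^{-1/2}$. Thus $N^{2/3}(E-2)=s+o(1)$ and $e^{NE^2/4-N/2}/Z=e^{Nx_p^3/12+o(1)}$. For every real $E'$ the joint eigenvalue density gives \cite{Fyod,ABC}
\begin{equation}
\E[\,|\det(E'-J)|;\ \ind(E'-J)=j]=\frac{1+o(1)}{c_N}\,N^{2/3}e^{NE'^2/4-N/2}f_{j+1,N}\big(N^{2/3}(E'-2)\big),
\label{GOE}
\end{equation}
where the $o(1)$ depends only on $N$.

To pass to complex $z$, let $y$ be a Cauchy variable of width $\eta$, conditioned on $|y|\le\eta_1$. For real $\lambda$,
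\[
\ln|\lambda-i\eta|\le\E_y\ln|\lambda+y|+C\,\frac\eta{\eta_1}\,\frac{\eta_1^2\ln N}{\lambda^2+\eta_1^2}.
\]
For $|\lambda|\le2\eta_1$ this holds because the unconditioned average equals the left side and the conditioning removes a mass at most $\eta/\eta_1$. For larger $|\lambda|$ it follows by Taylor expansion, since $\E_yy=0$ and $\E_yy^2\le C\eta\eta_1$.

By (\ref{local}) these errors sum to $o(1)$ over the spectrum, with overwhelming probability. H\"older's inequality then gives
\[
\E|\det M|\le Z\,\E W_0\le(1+o(1))\exp\big(\E_y\ln\E|\det(M+y)|\big)+O(ZN^{-n}).
\]
Insert (\ref{GOE}), summed over $j$, and use $\E_yN(E+y)^2=NE^2+o(1)$. The result is
\begin{equation}
\E W_0=U\,[\rho(s)+o(e^{-c_1s})]\qquad(\eta=\eta_2,\ \eta_3).
\label{W0}
\end{equation}
Since $Ue^{-c_1s}\ge N^{-C}$, Gronwall's inequality and (\ref{flow}) extend this to every $\alpha$. They also show that $\E W_\nu$ changes by $o(Ue^{-c_1s})$ along the path.

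(d) Call an event negligible if its contribution to $\E W_0$ at $\eta=\eta_3$ is $o(Ue^{-c_1s})$. If $\sum_j\eta_2^2/\lambda_j^2>1$, then $W_0(\eta_2)\ge1.1\,W_0(\eta_3)$. By (\ref{W0}) this event is negligible. From now on take $\eta=\eta_3$. Outside a negligible event, we have both (\ref{local}) and $\sum_j\eta^2/\lambda_j^2\le N^{-2\epsilon}$. Then $ZW_0=(1+o(1))|\det M|$, and
\[
{\rm Im}\,L=-\pi\ind M-\eta\tr(M^{-1}-p)+o(1)=-\pi\ind M+o(1).
\]
The last step uses (\ref{local}) together with
\[
\eta\,|\tr(M^{-1}-G(i\eta_0))|\le\Big(\sum_j\frac{\eta^2}{\lambda_j^2}\Big)^{1/2}\Big(\sum_j\frac{\eta_0^2}{\lambda_j^2+\eta_0^2}\Big)^{1/2}=o(1).
\]
At both ends of the path, $\E W_\nu$ is therefore the Fourier transform of the weighted law of the index, up to $o(Ue^{-c_1s})$. Inverting it over $|\nu|\le1$ and using (\ref{GOE}) at $\alpha=0$, we find at $\alpha=1$
\begin{equation}
\E[W_0;\ \ind M=j]=U\,[f_{j+1}(s)+o(e^{-c_1s})].
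\label{Wj}
\end{equation}

(e) Taking Schur complements with respect to the block on $e^\perp$ gives
\[
\det(\hat A-z)=\det(M-z)\,G_{ee}\,\hat\Lambda,\qquad
\hat\Lambda=\zeta\cdot e-2\beta q-z-G_{\zeta\zeta}+G_{\zeta e}^2/G_{ee}.
\]
At $z=i\eta$, Eq.~(\ref{local}) gives $G_{ee}=1+o(1)$ and $\hat\Lambda=\Lambda+O(\mathcal E)$. Hence $|\det\hat A|\le CZW_0(|\Lambda|+\mathcal E)$ with overwhelming probability. Together with Lemma 1, this disposes of the negligible events and of the case $\Lambda=O(\mathcal E)$.

Outside the negligible events all $|\lambda_j|\ge\eta$, so that
\[
|(G(0)-G(i\eta))_{ab}|\le2\,[{\rm Im}\,G_{aa}(i\eta)\,{\rm Im}\,G_{bb}(i\eta)]^{1/2}.
\]
The estimates for $G_{ee}$ and $\hat\Lambda$ then hold at $z=0$ as well. By the additivity of inertia, $\ind\hat A=\ind M+1\{\Lambda<0\}$. Equations (\ref{W0}) and (\ref{Wj}) complete the proof. $\square$
\medskip

We next show that only small, nearly Gaussian fields $h$ contribute to the count. The Cauchy-Schwarz inequality and $hm\ge m^2$ give $\beta^{-1}\le r\le\sqrt{1+u}$, and hence
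\begin{equation}
S\le-\tfrac18(\sqrt{1+u}-1)^2+C(q+t)^2.
\label{rough}
\end{equation}
Under the measure in (\ref{KR2}), $v'=\av{h^2}$ is distributed as $dv'/v'$, independently of $g$, and $v'\le\beta^2(1+u)$. Fix a large $u_1$, a small $u_0$, and then a much smaller $q_0$. By (\ref{crude}) and (\ref{rough}), the regions $\{u\ge u_1\}$ and $\{q\le q_0,\ u\ge u_0\}$ contribute $O(e^{-cN})$.

Consider the region $q\ge q_0$, $u\le u_1$. There $r$ is bounded and $q$ is bounded away from one, and we may set $\beta=1$ in the weight at a cost $e^{O(Nt)}$. Put $\Delta=(r-w)/2$, so that $\Delta\ge q/2$. Since $1+u\ge r^2\ge1$,
\[
S\le\tfrac12+\ln r-\tfrac14(r+w)^2+\tfrac12w^2.
\]
The condition $\Delta\ge q+q^2/3$ is the same as $r\ge r_0=1+q+2q^2/3$. In this range the right side decreases with $r$. At $r_0$ it equals $\ln r_0-q-q^2/6-q^4/9$, which is at most $-q^4/9$.

For $\Delta<q+q^2/3$, divide the values of $(q,\Delta)$ into finitely many small cells. In each cell fix $\kappa=\min(\Delta,q)$ at one of its points, and use $h-\kappa m$ as the integration variable in (\ref{KR1}). The Jacobian is $\prod_i[1-\kappa(1-m_i^2)]\ge(1-\kappa)^{Nw}$, and $1+u=\av{(h-\kappa m)^2}/q+2\kappa r-\kappa^2$. Up to an error that vanishes with the cell size, the Gaussian integration leaves the exponent per spin
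\[
\Delta^2-\kappa r+\tfrac12\kappa^2-w\ln(1-\kappa)
=(\Delta-\kappa)^2-\tfrac12\kappa^2-w[\ln(1-\kappa)+\kappa].
\]
Since $w\le1-\kappa$, this is at most $(\Delta-\kappa)^2-\kappa^3/6\le-q^3/48$. The whole region therefore contributes $O(e^{-cN})$.

There remains $q\le q_0$, $u\le u_0$. Here $S\le Cq_0^2$, so we may also discard $|\av{g^2}-1|>1/2$, after which $v\le Cq_0$. Introduce
\[
\psi=\Big(g^2,\ \frac{h^2-m^2}{v^2},\ \frac{h^2-hm}{v^2},\ \frac{m^4}{v^2}\Big),\qquad X=\av\psi-\E_g\psi.
\]
Each component of $\psi$ lies between $0$ and $C\min(1+g^4,g^2/v)$. The cumulant generating function $K(\ell)$ of $\psi-\E_g\psi$ thus has derivatives bounded uniformly in $v$ for $|\ell|\le cv$. In particular,
\begin{equation}
\mathbb P(|X|>R)\le Ce^{-c_2N\min(R^2,vR)}.
\label{tail}
\end{equation}

Put $\sigma=\av{hm}/\av{h^2}-1+q$, so that $r-w=uw+\beta(1+u)\sigma$. We have
\[
q/\av{h^2}=1-v\av{\psi_2}/\av{\psi_1},\qquad \av{hm}/\av{h^2}=1-v\av{\psi_3}/\av{\psi_1}.
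\]
At fixed $v$, the quantities $u,\sigma,q,x_p$ are consequently smooth functions of $X$. They differ by $O(v|X|)$ from their values $\bar u,\bar\sigma,\bar q,\bar x$ at $X=0$. Moreover $v|X|\le Cu_0$, because $\psi_3,\psi_4\le\frac32\psi_2$.

Gaussian integration by parts gives $\bar\sigma=0$. The Cauchy-Schwarz inequality then gives $\bar w^2(1+\bar u)\le1$, so $\bar S\le-\bar u^3/12+C\bar u^4$. The Gaussian Poincar\'e inequality gives $(1-\bar x)(1+\bar u)\ge1$, so $\bar x\le\bar u$. Since $1/10>1/12$, it follows that $\bar S-\bar x_-^3/10\le-|\bar u|^3/100$.

As a function of $(u,\sigma,q)$, $S$ vanishes to second order on $u=\sigma=0$. For small $u_0$, therefore,
\begin{align*}
S-\tfrac1{10}(x_p)_-^3&\le-c|\bar u|^3+C|\bar u|v|X|+Cv^2|X|^2\\
&\le-c|\bar u|^3+C\bar u^2t^2+\tfrac12c_2\min(|X|^2,v|X|).
\end{align*}
In the second line we used $\bar u=2(v-t)+O(v^2+t^2)$. Define
\[
\theta=\max(t,N^{-1/6}),\qquad \xi=N^{-1/2}/\theta.
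\]
The last bound, with (\ref{crude}) and (\ref{tail}), restricts the integral (\ref{KR2}) to
\begin{equation}
|\bar u|\le\theta^2N^\epsilon,\qquad |X|\le\theta^3N^{2\epsilon},
\label{core}
\end{equation}
at the cost of an error smaller than any power of $N$. In this region $v=t+O(\theta^2N^\epsilon)\sim t$, by the lower bound in (\ref{range}). The upper bound gives $N^{1/2}\theta^5\le CN^{-1/18}$, so that $x_p=\bar x+o(\xi)$.

We can now average over $g$ at fixed $v$. Write $S=\bar S+\ell\cdot X+Q(X)$, where $\ell=\nabla_XS(0)=O(v\bar u)$. Tilt the law of each $g_i$ by $e^\phi$, with $\phi=\ell\cdot(\psi-\E_g\psi)$. Under the tilted law $X$ has mean $X_*=\nabla K(\ell)$, and $\sqrt N|X-X_*|$ has bounded exponential moments. In the region (\ref{core}) we have $\nabla_X^2S=O(\theta^2)$, and hence
\[
N|Q(X)-Q(X_*)|\le N^{-1/20}\sqrt N\,|X-X_*|.
\]
After tilting, $e^{NS}$ is thus replaced by $e^{N\Phi}$, where
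\[
\Phi=\bar S+K(\ell)+Q(X_*),
\]
times a factor that is bounded in $L^2$ and equals $1+o(1)$ with overwhelming probability.

Also with overwhelming probability, $\max_i|g_i|\le N^\epsilon$, and the site average of any given polynomially bounded function of $g$ is within $N^{-1/2+\epsilon}$ of its mean. In particular $\max_i|p_i-1|\le N^{-1/10}$ and $|\zeta|\le Ct$. By (\ref{crude}) the exceptional events can be dropped.

To expand $\Phi$, regard $\beta$ as a function of $v$ and $\bar u$. Give $v$ and $t$ weight one, and $\bar u$ and $\bar x$ weight two. Let $[n]$ stand for terms of weight at least $n$, which are $O(\theta^nN^{C\epsilon})$. The moments of $\psi$ have expansions in $v$ to all orders, and terms of weight ten are $o(1/N)$. To this accuracy $\Phi$ is a fixed polynomial.

The Gaussian averages that we need are
\[
\bar q=v-2v^2+\tfrac{17}3v^3-\tfrac{62}3v^4+[5],\qquad \E_gm^4=3v^2-20v^3+[4].
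\]
With $b=v^2-6v^3$ they give
\begin{equation}
\bar x=\bar u-\tfrac43b+[4],\qquad \bar w^2=1-\bar u-\tfrac23b+[4],\qquad
\bar S=-\tfrac1{12}\bar u^3-\tfrac16\bar u^2b+[8].
\label{series}
\end{equation}
At $X=0$ the derivatives $\partial_uS$ and $\partial_qS$ are $[4]$, while $\partial_\sigma S=\frac12\bar u(1+v)+[4]$. The part of $\sigma$ linear in $X$ is the site average of
\[
\frac{hm}v-(1-m^2)-(1-\bar q)(g^2-1)=-\tfrac13(v-4v^2)H_4(g)+\tfrac2{15}v^2H_6(g)+[3],
\]
where $H_n$ are the monic Hermite polynomials, with $\E_gH_n^2=n!$. Hence
\begin{equation}
\phi=-\tfrac16\bar u(v-3v^2)H_4+\tfrac1{15}\bar uv^2H_6+[5],\qquad K(\ell)=\tfrac13\bar u^2b+[8].
\label{tilt}
\end{equation}
Since $Q(X_*)=[8]$, we arrive at
\[
\Phi+\tfrac1{12}\bar x^3=\tfrac8{81}b^3-\tfrac16b\,\bar x^2+[8].
\]

Now take $t$ and $\bar x$ as the variables. The relation $1-\bar x=\beta^2(1-2v+[2])$ gives $b=t^2+at^3+t\bar x+[4]$, with a constant $a$. Therefore
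\[
\partial_{\bar x}\big(\Phi+\tfrac1{12}\bar x^3\big)
=\tfrac8{27}t^5-\tfrac13t^2\bar x-\tfrac13at^3\bar x-\tfrac12t\bar x^2+[6]
=-\big(\tfrac13t^2+[3]\big)(\bar x-x_0)+[6].
\]
Define $\Sigma(t)$ as the value of the polynomial $\Phi+\bar x^3/12$ at $\bar x=x_0$. Then $\Sigma(t)=\frac8{81}t^6+O(t^7)$. Writing $\bar x=x_0+\xi y$, we have
\begin{equation}
N\big(\Phi+\tfrac1{12}\bar x^3\big)=N\Sigma(t)-\tfrac16Nt^2(\bar x-x_0)^2+O\big(N^{-1/20}(1+y^2)\big).
\label{exponent}
\end{equation}

It remains to evaluate $\Lambda$. With $n_i=m_i-h_i(1-m_i^2)$, Eq.~(\ref{Lambda}) becomes
\begin{equation}
\beta q\Lambda=\av{hn}+\frac{\av{mn}^2}{\av{m^2-m^4}}-2\beta^2q^2.
\label{Lexact}
\end{equation}
For untilted Gaussian fields, $\E_g(hn)=2v^2\bar q'(v)$ and $\E_g(mn)=\bar q-v\bar q'(v)$. With these values the right side of (\ref{Lexact}), divided by $2v^2$, is
\[
1-2v+\tfrac{13}3v^2-\tfrac{82}9v^3-\frac{\bar q}{v(1+\bar u)}+[4]
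=(1-2v)\bar u-\tfrac43v^2+\tfrac{104}9v^3+[4].
\]
At $v=t=0$ the same ratio is $\av{g^4}/3-\av{g^2}^2$, whose linear part is $\av{H_4}/3$. By (\ref{tilt}) the tilt therefore adds $-\frac43\bar uv+[4]$. Using (\ref{series}), we obtain with overwhelming probability
\[
\frac{\beta q\Lambda}{2v^2}=\big(1-\tfrac{10}3v\big)\big(\bar x-\tfrac89t^3\big)+O\big(N^{C\epsilon}(\theta^4+N^{-1/2})\big).
\]
The error is $o(\xi)$, so
\begin{equation}
\Lambda=2t\,[(1+o(1))(\bar x-x_0)+o(\xi)].
\label{soft}
\end{equation}
Thus $\Lambda$ changes sign at the maximum of (\ref{exponent}). This is the null eigenvalue of ABM, recovered here to the order that we need.

We finally integrate over $v$, using $dv/v=(1+o(1))\,d\bar x/2t$. Where $N|\bar x|^3>\frac12K_0\ln N$, Eqs.~(\ref{crude}) and (\ref{exponent}) bound the integrand by $N^Ce^{N\Sigma-N|\bar x|^3/100}$. For large $K_0$ this part is $o(e^{N\Sigma}/N)$.

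Elsewhere Lemma 2 applies, with $\mathcal E=o(t\xi)$ and $Nx_p^3=N\bar x^3+o(1)$. Inserting (\ref{sharp}), (\ref{exponent}) and (\ref{soft}) in (\ref{KR2}) gives the integrand of (\ref{main}). In the variable $y$, and in units of $N^{2/3}\xi^2e^{N\Sigma}$, the integrand is dominated by $C(1+|y|)e^{-cy^2}$. The decay comes from (\ref{exponent}) when $t\ge N^{-1/6}$, and from $e^{-c_1s}$ otherwise.

The errors tend to zero uniformly for bounded $y$, except within $o(1)$ of $y=0$ and of the end points of $I$. The total error is therefore $o(N^{2/3}\xi^2e^{N\Sigma})$. Since $s_0$ is bounded and $\rho>0$, $\E N_s$ is itself of order $N^{2/3}\xi^2e^{N\Sigma}$. This proves the Theorem. $\square$

The lower bound on higher saddles can be made explicit. Summing (\ref{GOE}) with alternating signs gives a Hermite polynomial, whose edge asymptotics yield $\sum_{k\ge1}(-1)^{k-1}f_k=\frac12\Ai$. By (\ref{index}), saddles of index two or more therefore carry a limiting fraction at least
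\[
\frac14-\frac{\Ai(s_0)}{8\rho(s_0)}
\]
of the mean count. Throughout $N^{-1/6}\ll t\ll N^{-1/9}$ this bound equals $0.0105\ldots$, although the mean count is already diverging at the BM rate. In the opposite direction, $f_1(s)/\rho(s)\to1$ as $s\to\infty$. If $N\to\infty$ is taken first and $N^{1/9}t\to\infty$ afterwards, the law (\ref{index}) tends to weight $\frac12$ on each of the indices zero and one. In this sense the exponent $1/9$ is sharp.

Apart from part (iv) of the Corollary, our results concern bond averages, as do those of BM and ABM. We have not determined the sample-to-sample distribution of the counts, and we have proved nothing at fixed $t>0$. Within these limits, the description of the TAP landscape by minima and index-one saddles alone cannot be extended to distances from the transition between $N^{-1/3+\delta}$ and $O(N^{-1/9})$, and it emerges at the upper end of that range.

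\begin{thebibliography}{99}
\bibitem{TAP} D. J. Thouless, P. W. Anderson, and R. G. Palmer, Philos. Mag. {\bf 35}, 593 (1977).
\bibitem{BM} A. J. Bray and M. A. Moore, J. Phys. C {\bf 13}, L469 (1980).
\bibitem{ABM} T. Aspelmeier, A. J. Bray, and M. A. Moore, Phys. Rev. Lett. {\bf 92}, 087203 (2004); cond-mat/0309113.
\bibitem{Plefka} T. Plefka, J. Phys. A {\bf 15}, 1971 (1982).
\bibitem{CLPR} A. Crisanti, L. Leuzzi, G. Parisi, and T. Rizzo, Phys. Rev. B {\bf 68}, 174401 (2003).
\bibitem{PR} G. Parisi and T. Rizzo, cond-mat/0401509.
\bibitem{CGP} A. Cavagna, I. Giardina, and G. Parisi, Phys. Rev. Lett. {\bf 92}, 120603 (2004).
\bibitem{FMM} Z. Fan, S. Mei, and A. Montanari, Ann. Probab. {\bf 49}, 1 (2021).
\bibitem{BCG} D. Belius, F. Concetti, and G. Genovese, arXiv:2401.08529.
\bibitem{Boursier} J. Boursier, arXiv:2604.20660 and arXiv:2607.29330.
\bibitem{ABMM} T. Aspelmeier, A. Billoire, E. Marinari, and M. A. Moore, arXiv:0711.3445.
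\bibitem{CZ} M. Castellana and E. Zarinelli, arXiv:1104.4726.
\bibitem{FLD} Y. V. Fyodorov and P. Le Doussal, J. Stat. Phys. {\bf 154}, 466 (2014); Y. V. Fyodorov, arXiv:1307.2379.
\bibitem{Fyod} Y. V. Fyodorov, Phys. Rev. Lett. {\bf 92}, 240601 (2004).
\bibitem{ABC} A. Auffinger, G. Ben Arous, and J. \v{C}ern\'y, Commun. Pure Appl. Math. {\bf 66}, 165 (2013).
\bibitem{TW} C. A. Tracy and H. Widom, Commun. Math. Phys. {\bf 177}, 727 (1996).
\bibitem{RRV} J. A. Ram\'{\i}rez, B. Rider, and B. Vir\'ag, J. Amer. Math. Soc. {\bf 24}, 919 (2011).
\bibitem{FFG} P. J. Forrester, N. E. Frankel, and T. M. Garoni, J. Math. Phys. {\bf 47}, 023301 (2006); P. Deift and D. Gioev, Commun. Pure Appl. Math. {\bf 60}, 867 (2007).
\bibitem{CS} M. Cule and R. Samworth, Electron. J. Stat. {\bf 4}, 254 (2010).
\bibitem{AW} J.-M. Aza\"{\i}s and M. Wschebor, {\em Level Sets and Extrema of Random Processes and Fields} (Wiley, 2009), Chap. 6.
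\bibitem{BH} E. Br\'ezin and S. Hikami, Commun. Math. Phys. {\bf 223}, 363 (2001); P. Desrosiers, Nucl. Phys. B {\bf 817}, 224 (2009).
\bibitem{LS} J. O. Lee and K. Schnelli, Rev. Math. Phys. {\bf 27}, 1550018 (2015).
\bibitem{CES} G. Cipolloni, L. Erd\H{o}s, and D. Schr\"oder, Commun. Math. Phys. {\bf 388}, 1005 (2021).
\bibitem{KY} A. Knowles and J. Yin, Probab. Theory Relat. Fields {\bf 169}, 257 (2017).
\bibitem{AEKS} J. Alt, L. Erd\H{o}s, T. Kr\"uger, and D. Schr\"oder, arXiv:1804.07744, Theorem 2.6. The self-energy used there has an extra term of order $1/N$, which does not affect (\ref{local}).
\bibitem{Nualart} D. Nualart, {\em The Malliavin Calculus and Related Topics}, 2nd ed. (Springer, 2006), Sec. 1.5.
\end{thebibliography}

\end{document}
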